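# Tensor Decomposition with Systematic Error Needs No Whitening Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

To learn noisy-or networks, Arora, Ge, Ma and Risteski decomposed tensors under *systematic error*: error that may dwarf the weakest component, but is small once the components are whitened. Their algorithm obtains its whitening matrices from a second statistic. We ask whether the tensor alone is enough, and show that it is.

For linearly independent components, we give a polynomial-time algorithm that tolerates constant systematic error, whatever the dimension and the condition numbers. We also cover the whole range of Jennrich's algorithm, where two factors have full rank and the columns of the third are only pairwise $\delta$-separated. There we tolerate systematic error $\epsilon$ up to $\tilde\Omega(\delta)$ and recover the factors to relative error $\tilde O(\epsilon/\delta)$. Both bounds are optimal up to logarithmic factors.

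The algorithm computes an analogue of John's ellipsoid for the tensor. Complex interpolation shows that this single volume maximization locates every component.

## 1 Introduction

Many algorithms for latent variable models estimate a tensor
$$T=\sum_{i=1}^m a_i\otimes b_i\otimes c_i+E$$
and read the parameters off its rank-one terms. When $E=0$, Jennrich's algorithm [Har70] finds these terms if the $a_i$ are linearly independent, the $b_i$ are linearly independent, and no two $c_i$ are parallel. Exact decomposition is now possible under weaker conditions too [Siv26]. For learning, the main issue is how large $E$ may be.

The known guarantees are of two kinds. The analyses of Jennrich's algorithm [GVX14, BCMV14] and the robust uniqueness theorem of [BCV14] use only $T$, but lose polynomial factors in the dimension and the condition numbers. The algorithms of [MSS16, SS17] and the perturbation bounds of [AY23] avoid such losses, but assume orthogonal or nearly orthogonal components. One reaches that case by *whitening* with a second moment matrix [AGHKT14].

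Arora, Ge, Ma and Risteski [AGMR17] found that whitening has a further benefit. Their tensor records the pointwise mutual information (PMI) of triples of symptoms in a noisy-or network. Its error consists of higher Taylor terms and can be large, but only in directions where the signal is large too. They call such error *spectrally bounded* and prove that it is harmless, given approximate whitening matrices [AGMR17, Theorem 5.4]. Much of their work goes into extracting those matrices from the pairwise PMI.

Is the second statistic needed? Without it the problem looks circular, since the error is small only in a geometry defined by the unknown components. Even the usual first step fails. Consider
$$T=\kappa^3e_1^{\otimes3}+e_2^{\otimes 3}+\epsilon\kappa\, e_3\otimes e_1\otimes e_2,\qquad \kappa\gg1/\epsilon,$$
with components $\kappa e_1$ and $e_2$. The last term has size at most $\epsilon$ after whitening. Yet the top two singular vectors of the first flattening are $e_1$ and $e_3$, and keeping the error in place of $e_2^{\otimes3}$ gives a much better least-squares fit than the truth.

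**The algorithm and its analysis.** We look for the change of basis of largest determinant under which a semidefinite relaxation of the injective norm of $T$ is at most one. As in John's theorem [Joh48], the optimum is held in place by contact points. We prove that these are the components.

**Theorem 1.1 (informal).** *Given only $T$ and $m$, one can recover linearly independent components in polynomial time under a small constant amount of spectrally bounded error. If the $c_i$ are only $\delta$-separated, the same holds for error $\tilde\Omega(\delta)$. The condition numbers affect only the running time, through their logarithms.*

As an application, noisy-or networks can be learned from the PMI tensor alone, even if arbitrary pairwise confounders corrupt the PMI matrix.

Several ingredients come from earlier work. Minimizing the Frobenius norm over changes of basis is tensor scaling [KN79, BGOWW18]. In the linearly independent case, our contact equations are the "spectral diagonalization" of Singh and Solomonik [SS22]. They derive these equations from a log-determinant Lagrangian, prove local convergence to a solution that is assumed to exist, and leave existence open for noisy tensors. We prove existence and global uniqueness of solutions with small residual, and find them without an initial guess. Our relaxation is Peres's partial transpose test [Per96], and our rounding follows [MSS16].

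## 2 Preliminaries and overview

Tensors lie in $\mathbb R^{n\times n\times p}$; shorter modes can be padded with zeros. We write $T(x,y,w)$ for the trilinear form, also on complex vectors, and $T_{(s)}$ for the flattening with rows indexed by mode $s$. The fibers of a tensor $Z$ are $z_{jk}=Z(e_j,e_k,\cdot)$. For matrices with $m$ columns, $[\![A_1,A_2,A_3]\!]$ is the sum of the tensor products of corresponding columns.

Matrix norms are spectral unless marked. $\Pi$ projects $\mathbb R^n$ onto the first $m$ coordinates, and $\Pi'=I-\Pi$. The symbol $\lesssim$ hides absolute constants. We count real arithmetic operations, with singular value decompositions and elementary functions as primitives. Semidefinite programs are solved only to inverse polynomial accuracy.

Unit vectors $c_1,\dots,c_m$ are *$\delta$-separated* if $\|c_i\pm c_j\|\ge\delta$ for $i\ne j$. We treat two settings together. In each, $\mathcal S$ is the set of modes whose geometry is unknown.

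* **Independent setting.** $\mathcal S=\{1,2,3\}$ and $p=n$. A decomposition $(A_1,A_2,A_3)$ is *admissible* if each $A_s$ has rank $m$. We put $\delta=1$.
* **Separated setting.** $\mathcal S=\{1,2\}$, $p$ is arbitrary, and $0<\delta\le1$. A decomposition is *admissible* if $A_1,A_2$ have rank $m$ and the columns of $A_3$ are $\delta$-separated unit vectors.

A tuple of matrices $g=(g_s)_{s\in\mathcal S}$ acts on the modes in $\mathcal S$, giving $g\cdot T$. Let $\|Z\|_{\mathcal S}=\max_{s\in\mathcal S}\|Z_{(s)}\|$. Then $\|g\cdot Z\|_{\mathcal S}\le\|Z\|_{\mathcal S}\prod_s\|g_s\|$.

**Definition 2.1 (relative error).** Let $Q(A)=AA^\top+\sigma_m(A)^2I$. The *relative error* of an admissible decomposition of $T$ is
$$\big\|\,(Q(A_s)^{-1/2})_{s\in\mathcal S}\cdot(T-[\![A_1,A_2,A_3]\!])\,\big\|_{\mathcal S}.$$

This includes the systematic error of [AGMR17]. There, $\Gamma\Gamma^\top$ is $\tau$-spectrally bounded by $A$ if $\Gamma\Gamma^\top\preceq\tau Q(A)$. If this holds in all three modes, an error $[\![\Gamma_1,\Gamma_2,\Gamma_3]\!]$ of any rank has relative size at most $\tau^{3/2}$, because $\sum_i e_i^{\otimes 3}$ has flattenings of norm one.

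### 2.1 The algorithm in brief

In the right basis, a noiseless tensor is $\sum_ie_i\otimes e_i\otimes c_i$ with unit vectors $c_i$. Its injective norm is one and is attained at every component. Stretching any component would increase the norm. This suggests maximizing the determinant of the change of basis subject to the norm being at most one. Three difficulties arise.

*Difficulty 1:* The injective norm is NP-hard to compute [HL13], and a relaxation that loses a factor $1+\epsilon$ is not good enough. It allows slack $\epsilon m$ in the log-determinant, which could hide the loss of entire components. We need a relaxation that stays exactly tight under error.

*Difficulty 2:* The optimum is not unique, because scale can be moved between the vectors of a rank-one term. This fixes the signal but can amplify the error. Extra constraints must prevent it.

*Difficulty 3:* We solve the program only to inverse polynomial accuracy, while the condition numbers may be exponential. We therefore need a fast local iteration, and a uniqueness theorem to identify its limit.

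### 2.2 Positions

A *frame* is a family $c=(c_1,\dots,c_m)$ of unit vectors in $\mathbb R^p$. In the independent setting the only frame allowed is $c_i=e_i$. Put $c_j=0$ for $j>m$ and $D_c=\sum_{i\le m}e_i\otimes e_i\otimes c_i$.

Let $P_c$ be the projection on tensors that keeps the fibers $z_{ii}$ for $i\le m$ and projects every other fiber $z_{jk}$ onto $\operatorname{span}\{c_j,c_k\}$. Thus $P_cZ=0$ means
$$Z(\cdot,e_i,c_i)=0,\qquad Z(e_i,\cdot,c_i)=0,\qquad Z(e_i,e_i,\cdot)=0\qquad(i\le m).\tag{1}$$
These equations imply
$$(D_c+Z)_{(s)}(D_c+Z)_{(s)}^\top=\Pi+Z_{(s)}Z_{(s)}^\top\qquad(s\in\mathcal S).\tag{2}$$

**Definition 2.2.** A *position* $(g,\mu,c)$ consists of invertible real matrices $(g_s)_{s\in\mathcal S}$, a number $\mu>0$ and a frame. Its *residual* is $Z=g\cdot T-D_c$, and we write $M_s=\mu^2g_sg_s^\top$.

* Its *factors* are the first $m$ columns of $g_s^{-1}$. In the separated setting, the third factor is the frame.
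* It is *aligned* if $M_s\Pi'=\Pi'$ for all $s\in\mathcal S$.
* It is *certified* if it is aligned, $M_s\preceq I$, $P_cZ=0$, and for some $\delta'\in(0,1]$ the frame is $\delta'$-separated and $\|Z\|_{\mathcal S}\le\delta'/10$.

The number $\mu$ plays the role of $\sigma_m(A)$ in $Q(A)$. We fix parameters
$$b=\begin{cases}5&\text{(independent setting)}\\ C_0\log^{3/2}(4n/\delta)&\text{(separated setting),}\end{cases}\qquad\eta=\frac{\delta}{C_1b^3}.$$
Here $C_0$ is a large absolute constant, and $C_1$ is another one chosen after it. The constants hidden in the next lemma do not depend on $C_1$.

**Lemma 2.3 (polishing).** *Suppose an aligned position satisfies*
$$\nu:=\|Z\|_{\mathcal S}\le2\eta,\qquad\|\Pi M_s\Pi\|\le1/4,\qquad c\text{ is }\delta/4\text{-separated}.\tag{3}$$
*Then an iteration with polynomial cost per round converges, at rate $2^{-t}$, to a certified position $(hg,\mu,c')$ with residual $Z'$ such that*
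$$\|h_s-I\|\lesssim b^2\nu/\delta,\qquad\|c_i'-c_i\|\lesssim\nu,\qquad\|Z'\|_{\mathcal S}\lesssim b\nu.$$

The proof is in Appendix A. It is a local statement, whereas the following theorem, proved in Section 5, is global.

**Theorem 2.4 (uniqueness).** *For given $T$ and $m$, the factors of all certified positions give the same $m$ rank-one terms.*

### 2.3 A relaxation that stays tight

A Hermitian matrix $\Omega$ on $\mathbb C^n\otimes\mathbb C^n$ is *PPT* if both $\Omega$ and its partial transpose $\Omega^\Gamma_{jk',j'k}=\Omega_{jk,j'k'}$ are positive semidefinite. Define
$$\operatorname{val}_T(\Omega)=\|T_{(3)}\Omega^{1/2}\|_F^2,\qquad\|T\|_{\rm ppt}^2=\max\{\operatorname{val}_T(\Omega):\Omega\text{ is PPT},\ \operatorname{tr}\Omega=1\}.$$
This is a norm on complex tensors, invariant under unitary matrices in each mode. Taking $\Omega=(x\otimes y)(x\otimes y)^*$ shows that $|T(x,y,w)|\le\|T\|_{\rm ppt}$ for unit vectors. For real $T$, we may replace $\Omega$ by its real part.

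Let $q(\Omega)=\operatorname{tr}\Omega-\sum_{i\le m}\Omega_{ii,ii}$.

**Lemma 2.5 (exact tightness).** *Let $S=D_c+Z$, where $c$ is $\delta'$-separated with $\delta'\le 1$, $P_cZ=0$ and $\|Z\|_{\mathcal S}\le\delta'/10$. Then every real PPT matrix satisfies*
$$\operatorname{val}_S(\Omega)\le\operatorname{tr}\Omega-\tfrac14\delta'^2q(\Omega).$$
*Consequently $\|S\|_{\rm ppt}=1$. Moreover, complex unit vectors with $|S(x,y,w)|=1$ are scalar multiples of $e_i,e_i,c_i$ for some $i\le m$.*

### 2.4 Whitening from the tensor alone

Fix $\mu$ and write $B_s=(g\cdot T)_{(s)}(g\cdot T)_{(s)}^\top$. Our program maximizes $\operatorname{vol}(g)=\sum_{s\in\mathcal S}\log|\det g_s|$ subject to
$$\|g\cdot T\|_{\rm ppt}\le1,\qquad M_s\preceq I,\tag{4}$$
$$B_s\preceq(1+\eta^2)I,\qquad B_s+\tfrac87M_s\preceq(\tfrac87+\eta^2)I\tag{5}$$
for all $s\in\mathcal S$. The constraints (5) address Difficulty 2.

Call a certified position a *target* if $\|Z\|_{\mathcal S}\le\eta$, $\|\Pi M_s\Pi\|\le1/8$, and its frame is $\delta/2$-separated. Polishing the true decomposition will produce a target.

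**Theorem 2.6 (rigidity).** *Let $(g^*,\mu,c)$ be a target. Then $g^*$ is optimal for the program.*

*Let $g$ be feasible with $\operatorname{vol}(g)\ge\operatorname{vol}(g^*)-\lambda$. Write $g_s=O_se^{H_s}g_s^*$ with $O_s$ orthogonal and $H_s$ symmetric, and let $K\ge1+\sum_s\|H_s\|$. Suppose $\zeta=n(K\lambda)^{1/4}/\delta$ is at most a sufficiently small constant times $\eta^2$. Then the position $(O^\top g,\mu,c)$ satisfies*
$$\|P_cZ\|_F\lesssim\zeta,\qquad\|(M_s-I)\Pi'\|\lesssim\zeta,\qquad\|Z-P_cZ\|_{\mathcal S}\le\tfrac32\eta,\qquad\|\Pi M_s\Pi\|\le\tfrac15.$$

So every nearly optimal solution whitens the tensor up to a rotation, even though it may be far from $g^*$.

## 3 Main algorithm and results

> **Algorithm 1: Decomposition without whitening matrices**
>
> **Inputs:** $T$, $m$, $\delta$, a range parameter $L\ge1$, an accuracy $\xi\in(0,1)$.
>
> **Outputs:** Factors $\hat A_1,\hat A_2,\hat A_3$.
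>
> For each power of two $\mu\in[e^{-L}/8,\,e^L/4]$:
>
> 1. Approximately maximize $\operatorname{vol}(g)$ subject to (4) and (5) (Lemma B.1).
> 2. If a feasible point was found, round it to an aligned position (Lemma B.2).
> 3. If this position satisfies (3), polish it (Lemma 2.3) and **return** its factors.

Call a decomposition *$L$-bounded* if the singular values of $A_s$ lie in $[e^{-L},e^L]$ for $s\in\mathcal S$. A *relabeling* permutes the rank-one terms and multiplies the three vectors of each term by scalars with product one. The tensor cannot distinguish relabelings.

**Theorem 3.1 (main theorem, independent components).** *There is an absolute constant $\epsilon_0>0$ with the following property. Suppose $T$ has an admissible $L$-bounded decomposition with relative error $\epsilon\le\epsilon_0$. Then Algorithm 1 uses $\operatorname{poly}(n,L,\log(1/\xi))$ operations and, with probability at least $0.9$, returns factors that after relabeling satisfy*
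$$\|Q(A_s)^{-1/2}(\hat A_s-A_s)\|\lesssim\epsilon+\xi\qquad(s=1,2,3).$$

**Theorem 3.2 (main theorem, separated components).** *In the separated setting, suppose $T$ has an admissible $L$-bounded decomposition with relative error $\epsilon\le\epsilon_0\delta/\log^6(4n/\delta)$. Then Algorithm 1 uses $\operatorname{poly}(n,p,L,1/\delta,\log(1/\xi))$ operations and, with probability at least $0.9$, returns factors that after relabeling satisfy*
$$\|Q(A_s)^{-1/2}(\hat A_s-A_s)\|\lesssim\frac{\epsilon}{\delta}\log^3\frac{4n}{\delta}+\xi\qquad(s=1,2).$$
*Each column of $\hat A_3$ is within $O(\epsilon+\xi)$ of the corresponding column of $A_3$.*

Both theorems are proved in Appendix C. In each, one output is valid for all decompositions that satisfy the hypothesis, so they are also robust uniqueness theorems. The displayed bounds control whole factor matrices in spectral norm, which is stronger than controlling each column.

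Theorem 3.2 applies to tensors with as few as two slices, and $O(\log m)$ slices leave room for constant $\delta$. Its dependence on $\delta$ is nearly optimal.

**Proposition 3.3.** *In the separated setting with $m=n=p=2$ and $\epsilon\le\delta/\sqrt2$, some tensor has two admissible decompositions of relative error at most $\epsilon$ whose first factors are $I$ and the rotation by $\arcsin(\epsilon/\delta)$.*

*Proof.* Let $A_3$ have columns $(\sqrt{1-\delta^2/4},\pm\delta/2)$ and let $T=[\![I,I,A_3]\!]$. Its slices are a multiple of $I$ and $\frac\delta2\operatorname{diag}(1,-1)$. Rotating both identity factors by $\theta$ fixes the first slice and changes the second by $\delta\sin\theta$ in norm. ∎

We now return to noisy-or networks. There are $m$ independent diseases $d_k$ with known prior $\rho$. Given $d$, the $n$ symptoms are independent, and symptom $i$ is absent with probability $\exp(-\sum_kW_{ik}d_k)$, where $0\le W_{ik}\le O(1)$. We also allow any number of further independent hidden causes, with arbitrary priors and weights, each affecting at most two symptoms.

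**Corollary 3.4.** *Suppose the symptoms are split into four given blocks, and let $F_s^{(l)}$ consist of the rows of $1-\exp(-lW)$ (entrywise) in block $s$. Assume that $\sigma_m(F_s^{(1)})\ge\sigma$ and that, for some $\tau\ge1$,*
$$F_s^{(l)}F_s^{(l)\top}\preceq l^2\tau\,Q(F_s^{(1)})\qquad(l\ge2).$$
*Assume also that any three symptoms are all absent with probability at least $\beta$. If $\rho\tau^{3/2}$ is below an absolute constant, then $\operatorname{poly}(n,1/\rho,1/\sigma,1/\beta)$ samples and operations give, with probability at least $0.8$, a matrix that up to column order satisfies*
$$\|\hat W-W\|_F\lesssim\rho\tau^{3/2}\|W\|_F.$$

For dense random weights, [AGMR17] obtain spectral boundedness with $\tau=O(\log n)$, and relative error $\tilde O(\rho\sqrt m)$ in every column. With that $\tau$, the corollary gives $\tilde O(\rho)$ in root mean square over the columns, and it allows the confounders. The proof is in Appendix D.

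## 4 Exact tightness under error

We prove Lemma 2.5. Let $\nu=\|Z\|_{\mathcal S}$, $q=q(\Omega)$ and $G_{jk}=\langle c_j,c_k\rangle$. Since $\Omega^\Gamma\succeq0$, there are real vectors $f_{jk}$ with
$$\Omega_{jk,j'k'}=\langle f_{jk'},f_{j'k}\rangle.$$
Put $\Lambda=\sum_{j,k\le n}(1-|G_{jk}|)\|f_{jk}\|^2$. Separation gives $\Lambda\ge\delta'^2q/2$. We expand $\operatorname{val}_S(\Omega)$ into three terms.

*The signal term* is
$$\sum_{i,j\le m}G_{ij}\langle f_{ij},f_{ji}\rangle\le\sum_{i,j}|G_{ij}|\,\|f_{ij}\|^2=\operatorname{tr}\Omega-\Lambda.$$

*The cross term* is
$$2\sum_{i\le m}\sum_{j,k}\langle c_i,z_{jk}\rangle\langle f_{ik},f_{ji}\rangle.$$
By (1), $z_{jk}$ is orthogonal to $c_j$ and $c_k$. So we may drop the terms with $k=i$ and replace $c_i$ by $c_i-G_{ij}c_j$, whose squared norm is $1-G_{ij}^2\le2(1-|G_{ij}|)$. For fixed $i$, apply the bound $\|Z_{(2)}\|\le\nu$ to each coordinate of the vectors $f$. By Cauchy–Schwarz, the inner sum is at most
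$$\nu\Big(\sum_j2(1-|G_{ij}|)\|f_{ji}\|^2\Big)^{1/2}\Big(\sum_{k\ne i}\|f_{ik}\|^2\Big)^{1/2}.$$
Summing over $i$ bounds the cross term by $2\nu\sqrt{2\Lambda q}\le4\nu\Lambda/\delta'$.

*The error term* is $\operatorname{val}_Z(\Omega)$. Let $Z_l=Z(\cdot,\cdot,e_l)$, and let $F_\alpha$ be the matrix of the $\alpha$-th coordinates of the $f_{jk}$. Then
$$\operatorname{val}_Z(\Omega)=\sum_{\alpha,l}\operatorname{tr}\big((Z_lF_\alpha^\top)^2\big)\le\sum_{\alpha,l}\|Z_lF_\alpha^\top\|_F^2\le\nu^2\operatorname{tr}\Omega.\tag{6}$$

To replace $\operatorname{tr}\Omega$ by $q$, choose random sets $J,J'\subseteq[n]$. Each $i\le m$ goes into exactly one of them uniformly, and each $j>m$ goes into each set with probability $1/2$, all independently. Let $R$ project onto the coordinates $J\times J'$. The pairs $(i,i)$ with $i\le m$ are never selected, and every other pair is selected with probability $1/4$.

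Since $z_{ii}=0$ for $i\le m$, we have $Z_{(3)}=4\,\mathbb E[Z_{(3)}R]$. The matrix $R\Omega R$ is PPT. Convexity and (6) give
$$\operatorname{val}_Z(\Omega)\le16\,\mathbb E\operatorname{val}_Z(R\Omega R)\le16\nu^2\,\mathbb E\operatorname{tr}(R\Omega R)=4\nu^2q\le8\nu^2\Lambda/\delta'^2.$$

As $\nu\le\delta'/10$, the three terms sum to at most $\operatorname{tr}\Omega-\Lambda/2$, which proves the inequality. The norm equals one because $S(e_i,e_i,c_i)=1$.

Finally, suppose $|S(x,y,w)|=1$. The real part of $(x\otimes y)(x\otimes y)^*$ must have $q=0$. So $x$ and $y$ are supported on one common coordinate $i\le m$, and then $w$ is a multiple of $S(e_i,e_i,\cdot)=c_i$. ∎

## 5 Rigidity of the maximal-volume position

We attach an analytic function to each component and to each direction outside the signal. Their derivatives at zero all have the same sign, and they add up to the change in volume. A small change in volume therefore controls every one of them.

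**Lemma 5.1.** *Let $\psi(z)=\sum_k\alpha_ke^{\lambda_kz}$ be a finite sum with $\alpha_k,\lambda_k$ real and $|\lambda_k|\le K$. Suppose $\psi(0)=1$ and $|\psi|\le1$ on the lines $\operatorname{Re}z\in\{0,1\}$. Then $a=-\psi'(0)$ is nonnegative and $\psi(1)\ge1-2\sqrt{Ka}$. If $a=0$, then $\psi\equiv1$.*

*Proof.* By the three-lines theorem, $u=1-\operatorname{Re}\psi$ is nonnegative on the strip between the lines. Since $u(0)=0$, we get $a\ge0$.

The map $z\mapsto\tan(\pi z/2)$ sends the open strip conformally onto the right half-plane. Harnack's inequality there shows that $u(t)/\tan(\pi t/2)$ is nonincreasing on $(0,1)$. Hence $u(t)\le\frac{2a}\pi\tan(\pi t/2)$. If $a=0$, this gives $\psi\equiv1$.

Otherwise it gives $u(1-r)\le a/r$ for $0<r\le1$. Bernstein's inequality gives $|\psi'|\le K$ on $[0,1]$, so $a\le K$ and $u(1)\le a/r+Kr$. Take $r=\sqrt{a/K}$. ∎

**Lemma 5.2.** *Let $(g,\mu,c)$ be certified, and let $g',\mu'$ satisfy (4). Write $g_s'=O_se^{H_s}g_s$ by polar decomposition, with $O_3=I$ and $H_3=0$ in the separated setting. Let $\theta=\log(\mu'/\mu)$. Then the functions*
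$$\psi_i(z)=(g\cdot T)(e^{zH_1}e_i,\,e^{zH_2}e_i,\,e^{zH_3}c_i)\qquad(i\le m),$$
$$\psi_{s,j}(z)=e_j^\top e^{z(H_s+\theta I)}e_j\qquad(s\in\mathcal S,\ j>m)$$
*satisfy the hypotheses of Lemma 5.1 with $K=|\theta|+\sum_s\|H_s\|$. Their derivatives at zero sum to*
$$\operatorname{vol}(g')-\operatorname{vol}(g)+|\mathcal S|(n-m)\theta.\tag{7}$$

*Proof.* For imaginary $z$ the matrices $e^{zH_s}$ are unitary. So $\psi_i$ evaluates $g\cdot T$ at unit vectors when $\operatorname{Re}z=0$, and evaluates $g'\cdot T$ at unit vectors when $\operatorname{Re}z=1$. Both tensors have PPT norm at most one. By (1), $\psi_i(0)=1$ and $\psi_i'(0)=\sum_{s\in\mathcal S}(H_s)_{ii}$.

By alignment, $f=\mu g_s^\top e_j$ is a unit vector with $\mu g_sf=e_j$. Thus
$$\psi_{s,j}(z)=e_j^\top e^{z(H_s+\theta I)}\mu g_sf.\tag{8}$$
On the two lines, this is bounded by $\|\mu g_s\|\le1$ and $\|\mu'g_s'\|\le1$ respectively. Its derivative at zero is $(H_s)_{jj}+\theta$. Finally, $\sum_s\operatorname{tr}H_s=\operatorname{vol}(g')-\operatorname{vol}(g)$. ∎

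### 5.1 Warm-up: two certified positions

*Proof of Theorem 2.4.* Let $(g,\mu,c)$ and $(g',\mu',c')$ be certified. By Lemmas 5.1 and 5.2, the quantity (7) is at most zero. Exchanging the positions negates it, so it is zero. Hence every $\psi_i$ is identically one.

Let $z$ run along the imaginary axis. Lemma 2.5 and continuity show that $e^{zH_1}e_i$, $e^{zH_2}e_i$ and $e^{zH_3}c_i$ remain multiples of $e_i$, $e_i$ and $c_i$. So these three vectors are eigenvectors of $H_1,H_2,H_3$, with eigenvalues $h_{s,i}$. From $\psi_i'(0)=0$ we get $\sum_sh_{s,i}=0$.

At $z=1$ we have $(g'\cdot T)(O_1e_i,O_2e_i,O_3c_i)=1$. Lemma 2.5, applied to the second position, gives
$$O_1e_i=\pm e_{\pi(i)},\qquad O_2e_i=\pm e_{\pi(i)},\qquad O_3c_i=\pm c'_{\pi(i)},$$
with $\pi(i)\le m$ and signs of product one. Orthogonality makes $\pi$ a permutation. For $s\in\mathcal S$,
$$(g_s')^{-1}e_{\pi(i)}=\pm e^{-h_{s,i}}g_s^{-1}e_i.$$
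Thus the factors differ by a relabeling. ∎

### 5.2 Nearly optimal solutions

*Proof of Theorem 2.6.* A target satisfies (4) by Lemma 2.5. It satisfies (5) by (2), because $\Pi+\frac87M_s\preceq\frac87I$.

Apply Lemma 5.2 to the target and any feasible $g$, with $\theta=0$. The derivatives are nonpositive and sum to $\operatorname{vol}(g)-\operatorname{vol}(g^*)$. This proves optimality. If the gap is at most $\lambda$, each derivative is at least $-\lambda$. So each function has value at least $1-\omega$ at $z=1$, where $\omega=2\sqrt{K\lambda}$.

From now on we work in the position $(O^\top g,\mu,c)$, which is also feasible. Its tensor $S=D_c+Z$ has PPT norm at most one, and $S(e_i,e_i,c_i)\ge1-\omega$. A vector of norm at most one whose inner product with a unit vector is at least $1-\omega$ lies within $\sqrt{2\omega}$ of that unit vector. Hence the three vectors in (1) have norm at most $\sqrt{2\omega}$. By separation, every fiber of $P_cZ$ has norm $O(\sqrt\omega/\delta)$, so $\|P_cZ\|_F\lesssim\zeta$.

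For $j>m$, (8) gives $(M_s)_{jj}\ge(1-\omega)^2$. Since $0\preceq M_s\preceq I$,
$$\|(I-M_s)e_j\|^2\le1-(M_s)_{jj}\le2\omega.$$
This proves the second bound.

Let $\bar Z=Z-P_cZ$. By (2), $B_s$ is within $O(\zeta)$ of $\Pi+\bar Z_{(s)}\bar Z_{(s)}^\top$. Restrict the first constraint of (5) to the range of $\Pi$, and the second to the range of $\Pi'$. This gives
$$\|\Pi\bar Z_{(s)}\|^2\le\eta^2+O(\zeta),\qquad\|\Pi'\bar Z_{(s)}\|^2\le\eta^2+O(\zeta),$$
so $\|\bar Z\|_{\mathcal S}\le\frac32\eta$. Restricting the second constraint to the range of $\Pi$ gives $\frac87\|\Pi M_s\Pi\|\le\frac17+\eta^2+O(\zeta)$, which proves the last bound. ∎

## 6 Conclusions

A tensor with small spectrally bounded error determines its components, and they can be found in polynomial time with no second moment information. This holds throughout the range of Jennrich's algorithm, with nearly optimal dependence on the separation.

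The algorithm solves many semidefinite programs, and we have not optimized its exponent. It would be useful to find a spectral algorithm with the same guarantees. We also do not know whether the logarithmic factors in Theorem 3.2 are necessary.

## Appendix A: Polishing

### A.1 The linearized equations

**Lemma A.1.** *Let $c$ be a $\delta/8$-separated frame and $Z$ a tensor. In the separated setting, assume $z_{ii}=0$ for $i\le m$.*

1. *$\|P_cZ\|_{\mathcal S}\le b\|Z\|_{\mathcal S}$.*
2. *There are matrices $X_s$ with $\|X_s\|\le(b/\delta)\|Z\|_{\mathcal S}$ such that $P_cZ=\mathcal LD_c$, where $\mathcal L$ is the sum over $s\in\mathcal S$ of the action of $X_s$ on mode $s$.*
3. *In the separated setting, $\|P_cZ\|_{\mathcal S}\le(b/\delta)\big(\|(\langle z_{jk},c_j\rangle)_{jk}\|+\|(\langle z_{jk},c_k\rangle)_{jk}\|\big)$.*

*Proof.* In the independent setting, let $X_1$ have columns $Z(\cdot,e_i,e_i)-\frac23Z_{iii}e_i$ for $i\le m$, followed by zero columns. Define $X_2,X_3$ symmetrically. Then $P_cZ=\mathcal LD_c$. The vectors $Z(\cdot,e_i,e_i)$ form a submatrix of $Z_{(1)}$, and likewise in the other modes, so $\|X_s\|\le\frac53\|Z\|_{\mathcal S}$. Both claims follow.

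For the separated setting we use two facts about vectors $u_j$ of norm at most one and scalar matrices $R$:
$$\|(\langle z_{jk},u_j\rangle)_{jk}\|\le\|Z\|_{\mathcal S},\qquad\|(R_{jk}u_j)_{jk}\|_{\mathcal S}\le\|R\|.\tag{9}$$
The first follows by testing $Z_{(2)}$ on vectors $(x_ju_j)_j$. The second follows by applying $R^\top$ to the second mode of $\sum_je_j\otimes e_j\otimes u_j$. The same bounds hold with $u_k$ in place of $u_j$. They prove all three claims on the blocks where $j>m$ or $k>m$.

For distinct $j,k\le m$, the vectors $c_j+c_k$ and $c_j-c_k$ are an orthogonal basis of their span. Fix one sign and put $v=v_{jk}=c_j\pm c_k$. It suffices to bound the three entrywise maps
$$z\mapsto\frac{\langle z,v\rangle v}{\|v\|^2},\qquad z\mapsto\frac{\langle z,v\rangle}{\|v\|^2},\qquad R_{jk}\mapsto\frac{R_{jk}v}{\|v\|^2}\tag{10}$$
on arrays with zero diagonal. They correspond to claims 1, 2 and 3. For claim 2, note that the $(j,k)$ fiber of $\mathcal LD_c$ is $(X_1)_{jk}c_k+(X_2)_{kj}c_j$.

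We use a Fourier representation, in the spirit of [BDM83]. Define
$$(\Phi_tZ)_{jk}=\langle z_{jk},v\rangle e^{-t^2\|v\|^2/2},\qquad(\Psi_tR)_{jk}=R_{jk}\,v\,e^{-t^2\|v\|^2/2}.$$
Let $\gamma$ be a standard Gaussian vector in $\mathbb R^p$. Entrywise multiplication by $e^{\mathrm it\langle\gamma,v_{jk}\rangle}$ has the form $R\mapsto URV$, with diagonal unitary matrices $U,V$ depending on $\gamma$. Averaging over $\gamma$ and using (9) gives $\|\Phi_t\|,\|\Psi_t\|\le2$.

The identity $\mathbb E[\gamma e^{\mathrm it\langle\gamma,v\rangle}]=\mathrm it\,ve^{-t^2\|v\|^2/2}$ also gives
$$\mathrm it\,\Phi_tZ=\mathbb E[U\,Z(\cdot,\cdot,\gamma)\,V],\qquad\mathrm it\,(\Psi_tR)(\cdot,\cdot,e_l)=\mathbb E[\gamma_l\,URV].$$
The Gaussian series bound of Appendix E yields $\|\Phi_t\|\le\sqrt{2\log2n}/t$. For a unit vector $y$, Bessel's inequality gives
$$\sum_l\|\mathbb E[\gamma_lURVy]\|^2\le\mathbb E\|URVy\|^2\le\|R\|^2.$$
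The same holds for transposes, so $\|\Psi_t\|\le1/t$.

The maps in (10) equal
$$\int_0^\infty2t\,\Psi_t\Phi_t\,dt,\qquad\int_0^\infty t\,\Phi_t\,dt,\qquad\int_0^\infty t\,\Psi_t\,dt.$$
Cut the integrals at $t_0=16\sqrt{\log2n}/\delta$. The initial parts have norms $O(\sqrt{\log2n}\,\log t_0)$, $O(\log(2n)/\delta)$ and $O(t_0)$. Each entry of a tail is at most $(2n)^{-2}$ times the corresponding entry in (10). Bounding by the Frobenius norm, the tails have norms $O(1)$, $O(1/\delta)$ and $O(1/\delta)$. The claims follow for large $C_0$. ∎

### A.2 Proof of Lemma 2.3

We use two operations on positions.

*Aligning.* Split $M_s$ into blocks $M_{11},M_{12},M_{21},M_{22}$ according to $\Pi,\Pi'$. Multiply $g_s$ on the left by
$$k_s=\begin{pmatrix}I&-M_{12}M_{22}^{-1}\\0&M_{22}^{-1/2}\end{pmatrix}.$$
The result is aligned, and $k\cdot D_c=D_c$. Also $\|k_s-I\|\lesssim\|(M_s-I)\Pi'\|$ whenever the latter is at most $1/2$.

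*Normalizing (separated setting only).* For $i\le m$, divide row $i$ of $g_1$ by $\|c_i+z_{ii}\|$, and replace $c_i$ by $(c_i+z_{ii})/\|c_i+z_{ii}\|$. This preserves alignment and makes $z_{ii}=0$. If $\|Z\|_{\mathcal S}\le1/2$ and $\max_{i\le m}\|z_{ii}\|\le y$, the multiplier is $I+O(y)$, and the frame and residual change by $O(y)$.

Begin by normalizing, and let $\nu_0\lesssim\nu$ be the norm of the resulting residual. In each round, apply Lemma A.1(2) to $P_cZ$, replace $g_s$ by $e^{-X_s}g_s$, then align and normalize.

Let $r=\|P_cZ\|_{\mathcal S}$. We show inductively that in round $t$,
$$r\le2^{-t}b\nu_0,\qquad\|Z\|_{\mathcal S}\le5b\nu_0,$$
the frame is $\delta/8$-separated, and $M_s\preceq I$. This holds initially by Lemma A.1(1).

The operator $\mathcal L$ has norm at most $x=3br/\delta$ with respect to $\|\cdot\|_{\mathcal S}$. We have
$$e^{-\mathcal L}(D_c+Z)=D_c+\bar Z+(e^{-\mathcal L}-I)Z+(e^{-\mathcal L}-I+\mathcal L)D_c,\qquad\bar Z=Z-P_cZ.$$
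Since $\mathcal L^jD_c=\mathcal L^{j-1}P_cZ$, the last term has norm $O(xr)$. So the last two terms have norm $O(y)$, where $y=xb\nu_0$.

Aligning multiplies by $I+O(x)$ and fixes $D_c$, so it changes the tensor by $O(y)$. The fibers $\bar z_{ii}$ vanish for $i\le m$, so normalizing also makes changes of size $O(y)$. Thus the new frame $c^+$ is within $O(y)$ of $c$, and the new residual is $Z^+=\bar Z+Y$ with $\|Y\|_{\mathcal S}\lesssim y$.

Lemma A.1(1) gives $\|P_{c^+}Y\|_{\mathcal S}\lesssim by$. In the independent setting, $P_{c^+}\bar Z=0$. In the separated setting, $\langle\bar z_{jk},c_j^+\rangle=\langle\bar z_{jk},c_j^+-c_j\rangle$, and likewise for $k$. So (9) and Lemma A.1(3) give
$$\|P_{c^+}\bar Z\|_{\mathcal S}\lesssim(b/\delta)\,y\,b\nu_0\lesssim by.$$
Altogether the new value of $r$ is $O(by)=O(b^3\nu_0/\delta)\,r$. This is at most $r/2$ when $C_1$ is large.

The residual norm grows by at most $2r$ per round, so it stays below $5b\nu_0$. Over all rounds, the values $x$ sum to $O(b^2\nu_0/\delta)$ and the values $y$ sum to $O(\nu_0)$. For large $C_1$, each frame vector therefore moves by at most $\delta/16$ in total, and each $M_s$ by at most $1/16$. Together with alignment, this completes the induction.

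The iteration converges geometrically, with the stated bounds. The limit has $P_{c'}Z'=0$, a $\delta/8$-separated frame and $\|Z'\|_{\mathcal S}\le\delta/80$. Hence it is certified. ∎

## Appendix B: Solving and rounding the program

If $g_s'=O_se^{H_s}g_s$ with $O_s$ orthogonal and $H_s$ symmetric, let $\operatorname{dist}(g,g')=\|H\|_F=(\sum_s\|H_s\|_F^2)^{1/2}$.

**Lemma B.1.** *Given $R\ge1$ and $\lambda\in(0,1)$, an algorithm using $\operatorname{poly}(n,p,R,1/\lambda)$ operations returns either nothing or a feasible $g$ with $\log\|g_s^{\pm1}\|\le\operatorname{poly}(n,R,1/\lambda)$. If some feasible $g^*$ has $\operatorname{dist}(I,g^*)\le R$, it returns $g$ with $\operatorname{vol}(g)\ge\operatorname{vol}(g^*)-\lambda$.*

*Proof.* We use a subgradient method that switches between the objective and the constraints. Associate with $g$ the vector $x=(g\cdot T,(\mu g_s)_s)$. Tuples of matrices act linearly on such vectors by $h\cdot(S,(J_s))=(h\cdot S,(h_sJ_s))$. Feasibility means $N(x)\le1$, where
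$$N(S,(J_s))=\max_{s\in\mathcal S}\max\left\{\|S\|_{\rm ppt},\ \|J_s\|,\ \frac{\|S_{(s)}\|}{\sqrt{1+\eta^2}},\ \frac{\|[\,S_{(s)},\ \sqrt{8/7}\,J_s\,]\|}{\sqrt{8/7+\eta^2}}\right\}.$$
This norm is invariant under unitary tuples. Replacing $g$ by $tg$, with $0<t\le1$, multiplies it by at most $t$.

Set $\lambda_1=\lambda/(7n)$, $K=2R$, $\beta=\lambda_1^2/(64K^2)$ and $\alpha=\lambda_1/(48n(1+2R))$. Start from $g=I$.

In each step, compute a linear functional $\ell$ with real coefficients such that $|\ell|\le N$ on complex vectors and $\ell(x)\ge N(x)/(1+\beta)$. For the matrix norms, use top singular vectors. For the PPT norm, find a nearly optimal real $\Omega$ by semidefinite programming and use $S'\mapsto\operatorname{tr}(S'_{(3)}\Omega S_{(3)}^\top)/\operatorname{val}_S(\Omega)^{1/2}$. Then choose a tuple $G$ of symmetric matrices:

* If $\ell(x)\le1+\lambda_1$, record the feasible point $e^{-2\lambda_1}g$ and let $G_s=I$.
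* Otherwise, define $G$ by $\langle G,H\rangle=-\ell(x)^{-1}\frac d{dz}\ell(e^{zH}\cdot x)\big|_{z=0}$ for all symmetric tuples $H$.

Update $g\leftarrow e^{\alpha G}g$. In both cases $\|G\|_F^2\le12n$; in the second this follows from Bernstein's inequality. After $\lceil4R^2/(\alpha\lambda_1)\rceil+1$ steps, return the recorded point of largest volume. The bound on $\log\|g_s^{\pm1}\|$ follows from the number and length of the steps.

Write $g^*=Oe^Hg$, and suppose $\|H\|_F\le R$. We claim that the current step either records a point with gap at most $\lambda$, or has $\langle G,H\rangle\ge\lambda_1/4$.

In the first case, $\langle G,H\rangle=\operatorname{vol}(g^*)-\operatorname{vol}(g)$. If this is below $\lambda_1$, the recorded point has gap at most $(1+6n)\lambda_1\le\lambda$.

In the second case, let $\varphi(z)=\ell(e^{zH}\cdot x)/\ell(x)$. By unitary invariance and the three-lines theorem, $|\varphi|\le2$ on the strip $0\le\operatorname{Re}z\le1$, and for $t\in[0,1]$,
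$$\varphi(t)\le\frac{N(x)^{1-t}}{\ell(x)}\le(1+\beta)(1+\lambda_1)^{-t}\le1+\beta-t\lambda_1/2.$$
Bernstein's inequality gives $|\varphi''|\le2K^2$, so $\varphi(t)\ge1+t\varphi'(0)-t^2K^2$. Taking $t=\lambda_1/(8K^2)$ gives $\langle G,H\rangle=-\varphi'(0)\ge\lambda_1/4$.

By inequality (11) of Appendix E, each step before success decreases $\operatorname{dist}(g,g^*)^2$ by at least $\alpha\lambda_1/4$. So the assumption $\|H\|_F\le R$ is maintained until then, and success occurs within the allotted steps. ∎

**Lemma B.2 (rounding).** *In the situation of Theorem 2.6, suppose $\zeta\le(\delta\eta/n)^C$ for a large absolute constant $C$. From $g$ and $\mu$, one can compute in polynomial time an aligned position that satisfies (3) with probability at least $0.9$.*

*Proof.* Maximize $\operatorname{val}_{g\cdot T}(\Omega)$, to additive accuracy $\zeta$, over real PPT matrices with $\Omega\preceq I$ and $\operatorname{tr}\Omega=m$. Let $u_i=O_1e_i$ and $v_i=O_2e_i$. The projection $\Omega_0=\sum_{i\le m}u_iu_i^\top\otimes v_iv_i^\top$ is feasible.

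In the coordinates given by $O$, the tensor $g\cdot T$ is within $O(\zeta)$ in Frobenius norm of $S=D_c+Z-P_cZ$. Lemma 2.5 applies to $S$ with $\delta'=\delta/2$, and $\operatorname{val}_S(\Omega_0)=m$. Hence the computed matrix has $\operatorname{val}_S(\Omega)\ge m-O(m\zeta)$, and
$$m-\langle\Omega,\Omega_0\rangle=q(\Omega)\lesssim m\zeta/\delta^2.$$
Since $\operatorname{tr}\Omega^2\le m$, we get $\|\Omega-\Omega_0\|_F^2\le2q(\Omega)$.

Draw a standard Gaussian vector $\gamma$. Let $\hat u_1,\dots,\hat u_m$ be the top eigenvectors of $(I\otimes\gamma^\top)\Omega(I\otimes\gamma)$. For $\Omega_0$, this matrix is $\sum_i\langle\gamma,v_i\rangle^2u_iu_i^\top$. With probability at least $0.9$, we have $\|\gamma\|^2\le20n$, and the numbers $\langle\gamma,v_i\rangle^2$ differ from each other and from zero by at least a constant times $m^{-4}$.

Write $\approx$ for an error of $\operatorname{poly}(n)\sqrt\zeta/\delta$. By the Davis–Kahan theorem, $\hat u_i\approx\pm u_i$ after reordering. The top eigenvector $\hat v_i$ of $(\hat u_i^\top\otimes I)\Omega(\hat u_i\otimes I)$ satisfies $\hat v_i\approx\pm v_i$. Then $\hat w_i=(g\cdot T)(\hat u_i,\hat v_i,\cdot)\approx\pm O_3c_i$, and the three signs have product one.

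For each $s\in\mathcal S$, orthonormalize the corresponding $m$ vectors by polar decomposition, and complete them to an orthogonal matrix $\hat O_s$. In the separated setting, take $\hat c_i=\hat w_i/\|\hat w_i\|$ as the frame. Up to the error $\approx$, the position $(\hat O^\top g,\mu,\hat c)$ differs from $(O^\top g,\mu,c)$ by a signed permutation of the components and rotations of the last $n-m$ coordinates.

Aligning it makes a further change of the same size. By Theorem 2.6, each condition of (3) holds with room to absorb these errors. ∎

## Appendix C: Proof of Theorems 3.1 and 3.2

*A target exists.* Take any decomposition satisfying the hypothesis. Multiply the $A_s$, $s\in\mathcal S$, by positive scalars with product one so that they have the same least singular value $\sigma\in[e^{-L},e^L]$. This changes neither the relative error nor the conclusion.

Choose a power of two $\mu\in[\sigma/8,\sigma/4]$. Let the columns of $N_s$ be an orthonormal basis of the orthogonal complement of the range of $A_s$, and put
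$$g_s=[\,A_s,\ \mu N_s\,]^{-1}.$$
In the separated setting, use the columns of $A_3$ as the frame. This position is aligned, and
$$\|\Pi M_s\Pi\|=\mu^2/\sigma^2\le\tfrac1{16},\qquad\|g_sQ(A_s)^{1/2}\|\le8,\qquad\|Q(A_s)^{-1/2}g_s^{-1}\|\le1.$$
Its residual therefore has norm at most $512\epsilon$.

The hypothesis makes $\epsilon b^4/\delta$ smaller than any prescribed absolute constant, provided $\epsilon_0$ is small. So Lemma 2.3 turns this position into a target $(g^*,\mu,c^*)$ with $g^*=hg$. Its factors $A_s^*$ satisfy
$$\|Q(A_s)^{-1/2}(A_s^*-A_s)\|\le\|h_s^{-1}-I\|\lesssim b^2\epsilon/\delta\qquad(s\in\mathcal S),$$
and its frame has moved by $O(\epsilon)$. These are the claimed bounds.

*The algorithm returns an answer.* The singular values of $g_s^*$ lie between $e^{-O(L)}$ and $e^{O(L)}$. So for this $\mu$, Lemma B.1 applies with $R=O(\sqrt nL)$.

Its output $g$ satisfies $\|g_s\|\le1/\mu$ and $\operatorname{vol}(g)\ge-O(nL)$. Hence all its singular values are at least $e^{-O(nL)}$, and Theorem 2.6 applies with $K=O(nL)$. A value $\lambda=1/\operatorname{poly}(n,L,1/\delta)$ makes $\zeta$ small enough for Lemma B.2. Thus, if the algorithm has not stopped earlier, it passes test (3) at this $\mu$ with probability at least $0.9$.

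*Every answer is correct.* Suppose a position passes (3), for any value of $\mu$. Polishing converges to a certified position. By Theorem 2.4, its factors are a relabeling of the $A_s^*$. This holds for every decomposition with which we could have begun.

All the changes of basis involved, and their inverses, have norm at most $\exp(\operatorname{poly}(n,L,1/\delta))$. The scalars in the relabeling are ratios of column norms, so they obey the same bound. Hence $\operatorname{poly}(n,L,1/\delta)+O(\log(1/\xi))$ rounds of polishing bring the remaining error below $\xi$. ∎

## Appendix D: Proof of Corollary 3.4

For a set $I$ of three symptoms, the PMI tensor has entry
$$\sum_{J\subseteq I}(-1)^{|J|}\log\Pr[\text{all symptoms in }J\text{ are absent}].$$
Each logarithm is a sum over the independent causes. A cause with at most two symptoms misses some element of $I$, so its contribution cancels.

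Let $r=\rho/(1-\rho)$. Disease $k$ contributes $\log(1-\rho)+\log(1+re^{-\sum_{i\in J}W_{ik}})$ to the logarithm. Expanding as in [AGMR17, Appendix A], the sub-tensor on distinct blocks $s,t,u$ is
$$T_{stu}=\sum_{l\ge1}\frac{(-1)^{l+1}r^l}{l}[\![F_s^{(l)},F_t^{(l)},F_u^{(l)}]\!].$$
Put $A_s=r^{1/3}F_s^{(1)}$ and $\epsilon=\rho\tau^{3/2}$. The terms with $l\ge2$ have total relative size at most $\sum_{l\ge2}l^2r^{l-1}\tau^{3/2}\lesssim\epsilon$. By Hoeffding's inequality, the stated number of samples estimates all entries to within $\rho r\sigma^3/n^{3/2}$ with probability at least $0.9$. This adds at most $\rho$ to the relative error. From now on, $T_{stu}$ denotes the estimate.

Write $\tilde A\sim A$ if $\|Q(A)^{-1/2}(\tilde A-A)\|\lesssim\epsilon$. Since $Q(A)=[A,\sigma_m(A)I][A,\sigma_m(A)I]^\top$, this means
$$\tilde A=A(I+\Delta)+\sigma_m(A)\Delta',\qquad\|\Delta\|,\|\Delta'\|\lesssim\epsilon.$$
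It follows that
$$\|\tilde A^+A-I\|\lesssim\epsilon,\qquad\|\tilde A^+Q(A)^{1/2}\|\lesssim1,\qquad\|\tilde A-A\|_F\lesssim\epsilon\|A\|_F.$$

Apply Theorem 3.1 to $T_{123}$ with $\xi=\rho$. After ordering columns, $\hat A_sD_s\sim A_s$ for unknown diagonal matrices with $D_1D_2D_3=I$. We use the fourth block to find them.

For $\{s,t,u\}=\{1,2,3\}$, form the matrix $V_s$ whose $k$th column is $T_{tu4}$ contracted with the $k$th rows of $\hat A_t^+$ and $\hat A_u^+$. Let $Y_t=(\hat A_tD_t)^+$. Then
$$V_sD_s=A_4\big((Y_tA_t)\circ(Y_uA_u)\big)^\top+E_s,$$
where $\circ$ is the entrywise product. That product is within $O(\epsilon)$ of $I$ in spectral norm. The matrix $Q(A_4)^{-1/2}E_s$ is a submatrix of a flattening of the error tensor transformed by $(Y_t,Y_u,Q(A_4)^{-1/2})$, so it has norm $O(\epsilon)$. Hence $V_sD_s\sim A_4$.

Consequently $(V_s^+V_t)_{kk}=(1+O(\epsilon))(D_s)_{kk}/(D_t)_{kk}$, and
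$$\big((V_s^+V_t)_{kk}(V_s^+V_u)_{kk}\big)^{1/3}=(1+O(\epsilon))(D_s)_{kk}.$$
Rescaling $\hat A_1,\hat A_2,\hat A_3$ and $V_1$ by these estimates gives $\tilde A_s\sim A_s$ for all four blocks.

Stack these matrices and divide by $r^{1/3}$. This estimates $F=1-\exp(-W)$ to Frobenius error $O(\epsilon\|F\|_F)$. Finally, clip the entries to the allowed range and apply $x\mapsto-\log(1-x)$, which is $O(1)$-Lipschitz there. Since $\|F\|_F\le\|W\|_F$, the corollary follows. ∎

## Appendix E: Analytic toolbox

Below, $\psi$ is a finite sum of exponentials $\alpha_ke^{\lambda_kz}$ with real $\lambda_k\in[-K,K]$.

**Three-lines theorem.** If $|\psi|\le B_0$ on $\operatorname{Re}z=0$ and $|\psi|\le B_1$ on $\operatorname{Re}z=1$, then $|\psi|\le B_0^{1-t}B_1^t$ on $\operatorname{Re}z=t$, for $t\in[0,1]$.

**Bernstein's inequality.** If $|\psi|\le B$ on a vertical line, then $|\psi'|\le KB$ on that line.

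**Harnack's inequality.** If $v\ge0$ is harmonic on the right half-plane, then $v(y)/y\le v(x)/x$ for real $0<x<y$.

**Gaussian series** [Tro15, Theorem 4.1.1]. For $n\times n$ matrices $Z_l$ and independent standard Gaussians $\gamma_l$,
$$\mathbb E\Big\|\sum_l\gamma_lZ_l\Big\|\le\sqrt{2\log2n}\ \max\Big\{\Big\|\sum_lZ_lZ_l^\top\Big\|,\Big\|\sum_lZ_l^\top Z_l\Big\|\Big\}^{1/2}.$$

**Comparison of triangles** [ZS16, Lemma 6]. In a complete Riemannian manifold with sectional curvature at least $-k^2$, a geodesic triangle with sides $a,a',d$ and angle $\vartheta$ opposite $a$ satisfies
$$a^2\le\frac{kd}{\tanh kd}\,a'^2+d^2-2a'd\cos\vartheta.$$

Under $g\mapsto(g_s^\top g_s)_s$, our distance is half the affine-invariant distance on a product of cones of positive definite matrices. Its geodesics are $t\mapsto e^{tH}g$, and its sectional curvature is at least $-4$. Since $x/\tanh x\le1+x$, for $g^*=Oe^Hg$ and every symmetric tuple $G$ we obtain
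$$\operatorname{dist}(e^Gg,g^*)^2\le\|H\|_F^2-2\langle G,H\rangle+(1+2\|H\|_F)\|G\|_F^2.\tag{11}$$
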